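# A Short Proof of the Unique Parent Theorem for Closed Relational Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garriga, Khardon and De Raedt extended the LCM algorithm to range-restricted closed patterns in a single relational database, under both θ-subsumption and object identity. Their main theorem says that every closed pattern in normal form, except the smallest, is a prefix preserving extension of exactly one other. Given an anti-monotonic frequency measure and a depth bound, the frequent closed patterns can therefore be listed without repetition and without being stored. We give a short, self-contained proof. One chain of inequalities shows that closing a prefix of a closed normal form yields a normal form. The theorem then reduces to the fact that an increasing chain reaches its last value at exactly one step. For patterns with constants, the core prefix must be required to retain those constants. The original proof uses this implicitly, and an example shows that the theorem fails without it.

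## 1 Introduction

A program that mines patterns from a network of relations meets two kinds of redundancy, both visible in a citation database.

- If every article that cites another is refereed, then "x cites y" and "x cites y and x is refereed" have the same matches. It is enough to report the *closed* pattern, which lists everything that these matches share.
- The patterns "x cites y" and "y cites x" differ only in the names of their variables. It is enough to report one *normal form*.

For item-sets only the first kind occurs. The LCM algorithm (Uno et al., 2004) handles it by moving between closed sets along *prefix preserving closure extensions* (PPC-extensions). These give each closed set a single parent, so no table of earlier outputs is needed. The same search underlies Close-by-One (Kuznetsov, 1993), as Janostik et al. (2020) explain.

Garriga, Khardon and De Raedt (2013), cited below as GKD, handle both kinds for a single interpretation (SI) with range-restricted closures. Their Theorem 33 establishes the unique parent, and their Theorem 34 deduces that the algorithm RelLCM2 is correct. The difficulty is that an extension ends with a normalization, which may rename variables and reorder atoms. GKD control this with a lemma on the normal forms of sub-conjunctions. They then derive identities between closures and cores, compute the core of an extension, and prove existence and uniqueness separately. We know of no simpler published proof of the relational theorem.

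This paper proves both theorems from two observations. Let $C'$ be a closed pattern in normal form, and let $A_i$ be the closure of its first $i$ atoms.

(1) Every $A_i$ is already in normal form, so normalization drops out of the argument.

(2) The PPC conditions then say precisely that the parent is $A_{i-1}$, where $A_{i-1}\ne A_i=C'$. Unless $C'$ is the smallest closed pattern, there is exactly one such $i$.

Both observations have antecedents. The parent in (2) is the one used by Uno et al. and by GKD. Growing lexicographically extremal representatives from their prefixes is the method of orderly generation (Read, 1978; Faradžev, 1978). The principle behind (1) goes back to Ganter and Reuter (1991), who list the closed subsets of a finite set up to symmetry; see also Ganter and Wille (1999). Our contribution is to use this principle, with a proof that needs no case analysis, to replace the development in GKD. No result from these works is assumed.

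Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 compares it with the original. The *remarks* in Section 3 give a consequence and match our conventions with those of GKD. The proof does not depend on them.

## 2 Problem Definition and Basic Facts

### 2.1 Semantics

Fix finitely many predicates, a finite (possibly empty) set of constants allowed in patterns, and variables $z_1,z_2,\dots$. Constants and variables are called *terms*. A *conjunction* is a finite set of atoms, and $[C,p]$ stands for $C\cup\{p\}$. A *renaming* is a permutation of the variables.

The database $\mathcal D$ is a finite set of ground atoms. Under θ-subsumption, the *cover* of $C$, written $\mathrm{covers}(C)$, is the set of substitutions $\theta$ for the variables of $C$ such that $C\theta\subseteq\mathcal D$. Under object identity (OI), $\theta$ must also be one to one and avoid the constants of $C$. Everything below applies to both semantics.

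### 2.2 Closures

**Definition 1 (Range-restricted closure)** The closure $\mathrm{cl}(C)$ is the set of atoms $p$ such that all terms of $p$ occur in $C$ and $p\theta\in\mathcal D$ for every $\theta\in\mathrm{covers}(C)$. The conjunction $C$ is *closed* if $\mathrm{cl}(C)=C$.

GKD add these atoms one at a time. The result is the same, because adding such an atom changes neither the terms nor the cover. The definition does not depend on the names of variables, so a renaming of a closed conjunction is closed.

**Lemma 2** *(i) $\mathrm{cl}(A)=\mathrm{cl}(B)$ if and only if $A$ and $B$ have the same terms and the same cover. (ii) $\mathrm{cl}(A)$ is the least closed conjunction containing $A$.*

*Proof.* The set $\mathrm{cl}(A)$ contains $A$, has the same terms and cover as $A$, and is determined by them. This proves (i) and shows that $\mathrm{cl}(A)$ is closed. If $A\subseteq B$, every substitution in $\mathrm{covers}(B)$ restricts to one in $\mathrm{covers}(A)$. Hence $\mathrm{cl}(A)\subseteq\mathrm{cl}(B)$, and taking $B$ closed gives (ii). ■

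### 2.3 Normal Form

Order the predicates and the constants arbitrarily, and place the constants before $z_1<z_2<\cdots$. Atoms are ordered lexicographically, by predicate and then by arguments. We identify a conjunction with the increasing list of its atoms. The prefix of $C$ of length $i$ is written $C[i]$, and the prefix formed by the atoms smaller than $p$ is written $C_{<p}$.

Conjunctions are compared lexicographically, *with the end of a list counted as larger than every atom*.

**Definition 3 (Normal form)** If $C$ has $u$ variables, then $\mathrm{nf}(C)$ is the least renaming of $C$ whose variables are $z_1,\dots,z_u$. We call $C$ *normal* if $\mathrm{nf}(C)=C$.

This definition compares only lists of equal length, so our convention about ends does not affect it, and it is the normal form of GKD. We use three immediate properties of the order.

- **(O1)** *If $A\subseteq B$ then $B\le A$.* Indeed, the $i$th atom of $B$ is at most the $i$th atom of $A$.
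- **(O2)** *If $X\le Y\le Z$, a common prefix of $X$ and $Z$ is a prefix of $Y$.* This holds in any lexicographic order.
- **(O3)** *$\mathrm{nf}(C)\le C\sigma$ for every renaming $\sigma$.* Indeed, renumbering the variables of $C\sigma$ as $z_1,\dots,z_u$ in their existing order keeps the list sorted and increases no atom.

## 3 SI: Unique Parents

We first give the definitions that appear in the theorem. For a conjunction $C$ with variables $z_1,\dots,z_m$, the set of refinements $\rho(C)$ consists of the atoms $p\notin C$ such that the variables of $[C,p]$ are $z_1,\dots,z_{m'}$ for some $m'\ge m$.

**Definition 4 (Core prefix)** The core of $C$ is the shortest prefix of $C$ with the same terms and the same cover as $C$.

The words "the same terms" are implicit in GKD; see Remark 11.

**Definition 5 (PPC-extension)** Let $C$ be closed and normal. Then $C'$ is a *PPC-extension of $C$ by the atom $p$* if

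- **ppc1:** $p\in\rho(C)$ and $C'=\mathrm{nf}(\mathrm{cl}([C,p]))$;
- **ppc2:** $p$ is larger than every atom in the core of $C$;
- **ppc3:** $[C_{<p},p]$ is a prefix of $C'$.

By Lemma 2, a prefix of $C$ has closure $C$ exactly when it contains the core. Thus ppc2 can be written as
$$\mathrm{cl}(C_{<p})=C. \tag{$*$}$$

**Example 6** Let $\mathcal D=\{e(1,2),e(1,3),e(2,3),m(1),m(2)\}$ with $e<m$, and consider the closed normal conjunction
$$C'=[e(z_1,z_2),\,e(z_1,z_3),\,e(z_2,z_3),\,m(z_1),\,m(z_2)].$$
The closures $A_i$ of its prefixes are
$$A_0=\emptyset,\qquad A_1=[e(z_1,z_2),m(z_1)],\qquad A_2=[e(z_1,z_2),e(z_1,z_3),m(z_1)],$$
and $A_3=A_4=A_5=C'$. All of them are normal. The chain reaches $C'$ at its third step, and $C'$ is a PPC-extension of $A_2$ by the third atom, $e(z_2,z_3)$.

The following lemma shows that such a chain always consists of normal forms.

**Lemma 7** *If $C$ is closed and normal and $L$ is a prefix of $C$, then $\mathrm{cl}(L)$ is normal.*

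*Proof.* Let $A=\mathrm{cl}(L)$ and write $\mathrm{nf}(A)=A\sigma$ for a renaming $\sigma$. Since $L\subseteq A\subseteq C$, both $C$ and $A$ begin with $L$. By (O3), (O1) and (O3) in turn,
$$C\;\le\;C\sigma\;\le\;A\sigma\;\le\;A .$$
By (O2), $A\sigma$ begins with $L$ too. Being closed, $A\sigma$ therefore contains $\mathrm{cl}(L)=A$. The two sets have the same size, so $A\sigma=A$. ■

We can now obtain existence and uniqueness of the parent together, by solving the three PPC conditions for $C$ and $p$.

**Theorem 8** *Let $C'\ne\mathrm{cl}(\emptyset)$ be closed and normal. There is exactly one pair $(C,p)$ such that $C'$ is a PPC-extension of $C$ by $p$. For this pair, $C'=\mathrm{cl}([C,p])$.*

*Proof.* Write $C'=[q_1,\dots,q_n]$ and $A_i=\mathrm{cl}(C'[i])$. Then
$$\mathrm{cl}(\emptyset)=A_0\subseteq A_1\subseteq\dots\subseteq A_n=C',$$
and every $A_i$ is closed and normal by Lemma 7.

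*Conditions ppc2 and ppc3 hold if and only if $(C,p)=(A_{i-1},q_i)$ for some $i$.* Indeed, ppc3 says that $p=q_i$ and $C_{<p}=C'[i-1]$ for some $i$, and then $(*)$ says that $C=A_{i-1}$. Conversely, $C'[i-1]\subseteq A_{i-1}\subseteq C'$ shows that the atoms of $A_{i-1}$ below $q_i$ are exactly $C'[i-1]$. So the pair $(A_{i-1},q_i)$ satisfies ppc3 and $(*)$.

*For such a pair, ppc1 holds if and only if $A_{i-1}\ne A_i=C'$.* Indeed, $[A_{i-1},q_i]$ and $C'[i]$ have the same closed supersets, so $\mathrm{cl}([A_{i-1},q_i])=A_i$. As $A_i$ is normal, the equation in ppc1 reads $C'=A_i$. Moreover $[A_{i-1},q_i]$ has the variables of the normal conjunction $A_i$, so they are numbered as $\rho$ requires. Thus $q_i\in\rho(A_{i-1})$ just means $q_i\notin A_{i-1}$, that is, $A_{i-1}\ne A_i$.

The chain increases from $A_0\ne C'$ to $A_n=C'$, so exactly one index $i$ satisfies $A_{i-1}\ne A_i=C'$. ■

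This is Theorem 33 of GKD, with uniqueness of the atom $p$ in addition. The excluded conjunction $\mathrm{cl}(\emptyset)$ consists of the facts of arity zero in $\mathcal D$, so it is the empty conjunction when there are none. It has no parent, because it is the smallest closed conjunction and an extension has more atoms than its parent.

We turn to the algorithm. Call a conjunction *frequent* if its cover is non-empty and its frequency reaches a given threshold. As in GKD, the frequency measure must be anti-monotonic, meaning that adding atoms never increases it. Their relative and projected frequencies are examples. A *depth bound* limits the number of atoms, the number of variables, or the number of extensions from $\mathrm{cl}(\emptyset)$. The first call is RelLCM2($\mathrm{cl}(\emptyset)$).

```
RelLCM2(C)
1  if C exceeds the depth bound or is not frequent then return
2  output C
3  for each p ∈ ρ(C) larger than every atom in the core of C
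4      if covers([C,p]) ≠ ∅ then
5          C' ← nf(cl([C,p]))
6          if [C_{<p}, p] is a prefix of C' then RelLCM2(C')
```

**Theorem 9** *Given an anti-monotonic frequency measure and a depth bound, RelLCM2 terminates. It outputs each frequent closed normal conjunction within the bound exactly once, and nothing else. In particular, the number of calls that pass line 1 equals the number of these conjunctions.*

*Proof.* By Theorem 8, each closed normal conjunction other than $\mathrm{cl}(\emptyset)$ is reached by exactly one PPC-extension, and that extension starts from a proper subset. So the extensions form a tree on the closed normal conjunctions, rooted at $\mathrm{cl}(\emptyset)$. Lines 3, 5 and 6 test Definition 5, so the algorithm is a depth first traversal of this tree, pruned by lines 1 and 4.

If a node is frequent and within the bound, so are all its ancestors. None of them is pruned, so the node is output once. Every other node that is reached fails line 1. Finally, each $\rho(C)$ is finite and the bound admits only finitely many nodes, so the traversal ends. ■

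This is Theorem 34 of GKD. If the test in line 1 is made before each call, the count applies to all calls. The algorithm keeps only the current branch of the tree and never consults its earlier output.

**Remark 10** The last assertion of Theorem 8 shows that line 5 need not construct a normal form. One may set $C'=\mathrm{cl}([C,p])$, apply the prefix test, and only then check whether $C'$ is normal. That check can stop at the first smaller renaming it finds.

**Remark 11** GKD define the core by equality of covers alone. They then use, in the proof of their Lemma 29, that the closure of the core contains $C$. By Lemma 2(i), this holds exactly when their core is the core of Definition 4.

When patterns contain constants, the requirement on terms cannot be dropped. Let $\mathcal D=\{r(a),s(a,b),t(a,c)\}$ with $r<s<t$. Under either semantics, the conjunctions
$$[r(z_1),s(z_1,b)],\qquad [r(z_1),t(z_1,c)],\qquad [r(z_1),s(z_1,b),t(z_1,c)]$$
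are closed and normal and have the same cover as $[r(z_1)]$. If only covers were compared, each would have core $[r(z_1)]$, and the third would be a PPC-extension of both the others.

For patterns without constants, the two wordings give the same PPC-extensions. If $\mathrm{covers}(C)$ is non-empty, it determines the variables, so the two cores agree. If it is empty, then $C$ consists of all atoms over $z_1,\dots,z_m$, and $C'$ consists of all atoms over more variables. Condition ppc3 then forces $p=r(z_1,\dots,z_1,z_{m+1})$, where $r$ is the first predicate of positive arity. So $C_{<p}$ already contains every variable of $C$, and the two readings of ppc2 agree.

**Remark 12** One may also ask that the new variables of $p\in\rho(C)$ make their first appearances in increasing order. The pair in Theorem 8 satisfies this. Otherwise a permutation $\sigma$ of the new variables would fix $C_{<p}$ and give $p\sigma<p$. Then $C'\sigma\le C_{<p}\cup\{p\sigma\}<C'$, contradicting (O3).

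## 4 Discussion

We have proved the unique parent theorem and the correctness of RelLCM2 for range-restricted closures in the SI setting, under both notions of subsumption. Table 1 shows what becomes of each step of the original argument.

| Step in GKD | In this paper |
|---|---|
| Implications survive added atoms (Lemma 23) | Kept, as one sentence in Lemma 2 |
| Normal forms of sub-conjunctions, by contradiction and cases (Lemma 13) | Replaced by $C\le C\sigma\le A\sigma\le A$ |
| Identities for closures and cores (Lemma 29) | Replaced by "least closed superset" and $(*)$ |
| The core of an extension (Lemma 31) | Not needed |
| Existence (Lemma 32), then uniqueness (Theorem 33) | One condition, $A_{i-1}\ne A_i=C'$ |

Table 1: The two proofs compared.

The saving comes from using closedness in the argument about normal forms. GKD show that normalizing $\mathrm{cl}(L)$ preserves the prefix $L$, and they carry the normalization through the remaining steps. A closed conjunction containing $L$ contains all of $\mathrm{cl}(L)$, so the normalization in fact changes nothing.

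The proof does not reduce the worst-case cost of computing covers or of testing normality. It also relies on least closed supersets, so it does not apply to learning from multiple interpretations under object identity, where GKD show that closures are not unique.
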